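# The Price of Refusing to Guess: a Sharp Threshold for Exponentially Small Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often a classifier must refuse to predict in order to make its error rate exponentially small. For every hypothesis class, and every distribution whose samples the class can fit, the answer is a threshold $\pi$: the limiting test error of the worst hypothesis that fits the training data. Given any $\rho>0$ and $n$ training points, a conjugate predictor that does not know the distribution has, with probability $1-e^{-\Omega(n)}$, refusal rate at most $\pi+\rho$ and error rate exactly zero. With a refusal budget below $\pi$, no rate of convergence can be guaranteed near the given distribution. Apart from two critical budgets, the optimal error is zero, exponential or arbitrarily slow. The $1/n$ rate of ordinary learning does not occur. We also treat noisy labels, and we find for every binary class the exact number of errors that can be guaranteed uniformly over distributions.

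## 1 INTRODUCTION

**Motivation.** A classifier that may refuse can lower its error rate on the predictions it does make, the *decisive* predictions. The inductive conjugate predictor of Anonymous (2016) calibrates a threshold for this purpose. In experiments it divides the error of a base classifier by about four, while refusing between 12% and 57% of the time. This cost is measured but not explained. For a given learning problem and a given refusal budget, how small can the error be made?

Some assumption is needed. If the labels are fair coins independent of the objects, every decisive prediction is wrong with probability $1/2$. (Hence Theorem 3.1 of that manuscript cannot hold for all distributions, and we do not use it.) We assume that a known hypothesis class can fit the data, and we place no limit on the size of the class.

**Applications.** The classical error-free method refuses whenever two hypotheses that fit the data disagree. A model with a little spare capacity can change the label of any single point, and then this method refuses everything. For such models we show that any positive budget gives exponentially small error, provided the VC dimension is finite. For richer models, such as convex sets, a positive budget can be unavoidable, and we give its exact value.

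**Organization & Contributions.** Section 2 defines two thresholds $\pi\le\beta$ and reviews earlier work. Subsections 3.1 and 3.2 construct a predictor that attains $\pi$ without knowing it. Subsection 3.3 proves our main result, Theorem 3.4: the optimal error is zero for budgets above $\beta$, exponential between $\pi$ and $\beta$, and arbitrarily slow below $\pi$. Subsections 3.4 and 3.5 treat noisy labels and uniform guarantees. Section 4 gives examples.

## 2 PROBLEM DESCRIPTION & BACKGROUND

We first fix the data model, then define the thresholds, and then state the known results that we use or compare with.

### 2.1 Classification with Refuse Option

We observe $n$ i.i.d. points $Z_i=(X_i,Y_i)$ from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Here $\mathcal X$ is a standard Borel space, $\mathcal Y$ is finite, and $\mu$ denotes the law of $X$. For a fresh point $(X,Y)$, a possibly randomized predictor sees $X$ and outputs $\hat Y\in\mathcal Y\cup\{\varnothing\}$, where $\varnothing$ is a refusal. We write
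$$\mathrm{err}_n=P\big(\hat Y\notin\{Y,\varnothing\}\big),\qquad \mathrm{ref}_n=P(\hat Y=\varnothing).$$
The error rate on decisive predictions is $\mathrm{err}_n/(1-\mathrm{ref}_n)$. Under a refusal budget smaller than one, it has the same order as $\mathrm{err}_n$.

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\mathcal Y$. They may be partial functions, which covers margin assumptions. A *binary* class consists of total functions into $\{0,1\}$. We make the usual assumption that $\mathcal H$ has a jointly Borel parametrization by a Polish space, so the events below are universally measurable.

The *version space* $V_n$ is the set of hypotheses that fit $Z_1,\dots,Z_n$. For $V\subseteq\mathcal H$, put $V[x,y]=\{h\in V:h(x)=y\}$.

Following Alon et al. (2021), we call $\mathcal D$ *realizable* if $V_n$ is almost surely nonempty for every $n$. This holds whenever $\mathcal H$ contains hypotheses of arbitrarily small error. A distribution that is absolutely continuous with respect to a realizable one is realizable. We call $\mathcal D$ *noise-free* if $Y=f(X)$ almost surely for some measurable $f$.

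### 2.2 Two Refusal Thresholds

A *labeling* of a list $S$ of data points assigns labels, right or wrong, to some of its objects. A set $V$ *allows* a labeling if some $h\in V$ agrees with it. Let $M(V,S)$ be the largest number of wrong labels in a labeling of $S$ that $V$ allows. Let $S_m$ be a sample of size $m$ independent of $V_n$. For realizable $\mathcal D$, define
$$\pi(\mathcal D)=\inf_{n,m\ge1}\frac{\mathbb E\,M(V_n,S_m)}{m},\qquad 
\beta(\mathcal D)=\inf_{n\ge1}P\big(V_n[X,y]\text{ is nonempty for two labels }y\big).$$

The expectation $\mathbb E M(V_n,S_m)$ is nonincreasing in $n$ and subadditive in $m$. Hence $\pi=\lim_n\mathbb E M(V_n,S_n)/n$, the limiting error on a test sample of the fitting hypothesis that is worst for that sample. Since $V_n[X,Y]$ is almost surely nonempty, a test point can be mislabeled only where two labels are allowed. So $\pi\le\beta$.

### 2.3 Earlier Guarantees

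The refuse option goes back to Chow (1970). Without it, the possible rates for a fixed distribution are known.

**Theorem 2.1** (Bousquet et al., 2021). *Let $\mathcal H$ be a binary class with at least three elements, and consider the distributions with $\inf_hP(h(X)\ne Y)=0$. If constants may depend on the distribution, the optimal error rate is $e^{-n}$, $1/n$ or arbitrarily slow.*

Even thresholds on $[0,1]$ have rate $1/n$.

The *consistent selective strategy* (El-Yaniv and Wiener, 2010) predicts only when the version space allows a single label. It never errs, and its refusal rate tends to $\beta$. Its analysis, and that of its noisy versions, rests on the star number or the disagreement coefficient (Hanneke, 2016; Gelbhart and El-Yaniv, 2019). When $\beta=1$ it makes no predictions.

The work closest to ours is that of Hanneke (2012) on active learning. For a binary class of finite VC dimension, he infers a label by asking which label lets the version space keep shattering random $k$-tuples. He shows that the shattered tuples converge to a limit. For a suitable $k$ depending on $\mathcal D$, the inferred labels are then correct with high probability, and the fraction not inferred vanishes. He also gives a version under a low-noise condition. Our score and the limit in Lemma 3.1 adapt this idea. His argument uses the VC dimension to bound $k$, whereas ours applies to all classes and locates the threshold.

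Shattering probabilities also appear in (Goel et al., 2023; Yu and Blanchard, 2026). Montasser (2026) builds refusing predictors from brackets of bounded VC dimension. These papers bound cumulative errors under adversarial injections.

A binary class is *universally Glivenko–Cantelli* if its empirical frequencies converge uniformly under every law on $\mathcal X$. It is *separable* if it has a countable subclass that is dense for the topology of pointwise convergence. We use the next result only in Corollary 3.8.

**Theorem 2.2.** *Suppose a binary class $\mathcal H$ is not universally Glivenko–Cantelli.*

1. (Talagrand, 1987, 1996) *There is a law on $\mathcal X$ whose finite samples are almost surely shattered by $\mathcal H$.*
2. (van Handel, 2013) *If $\mathcal H$ is separable, it contains $h_1,h_2,\dots$ such that $x\mapsto(h_k(x))_k$ maps $\mathcal X$ onto $\{0,1\}^{\mathbb N}$.*

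## 3 CONJUGATE PREDICTION AT THE THRESHOLD

As in conformal prediction (Vovk et al., 2005), we give each candidate label a non-conformity score. As in the conjugate predictor, we refuse when two labels conform and otherwise output the best one. The score measures whether a candidate label would narrow down what the version space can do elsewhere.

### 3.1 Objection Scores

Fix a nonempty $V\subseteq\mathcal H$, a block length $m$ and a threshold $\epsilon<1/2$. Cut a calibration set into $K$ blocks $S^1,\dots,S^K$ of length $m$. The *voters* are the $Km$ prefixes of these blocks, of lengths $0,\dots,m-1$.

A voter *objects* to $(x,y)$ if it has a labeling that $V$ allows and $V[x,y]$ does not. The score $\alpha^y(x)$ is the fraction of voters that object to $(x,y)$. The prediction rule is:
$$\text{refuse if two labels have }\alpha^y(x)\le\epsilon;\quad\text{otherwise output a label of least score.}\tag{1}$$

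**More Notation & Observations.** Let $\mathcal D$ be realizable.

i. A finite list $\sigma$ of labeled objects is *irrefutable* if, for every $n$, $V_n$ almost surely allows $\sigma$. Sublists of irrefutable lists are irrefutable.

ii. A list $S$ is *settled* for $V$ if every labeling of $S$ that $V$ allows is irrefutable. Let $u_m(V)$ be the probability that $S_m$ is not settled for $V$. It does not increase when $V$ shrinks or $m$ decreases.

iii. Let $M_\infty(S)$ be the largest number of wrong labels in an irrefutable labeling of $S$. Almost surely $M(V_n,S_m)\ge M_\infty(S_m)$. If $S$ is settled for $V$, then $M(V,S)\le M_\infty(S)$.

**Lemma 3.1.** *Let $\mathcal D$ be realizable, $m\ge1$ and $\eta>0$.*

1. *There is an integer $b$ with $P(u_m(V_n)>\eta)\le2^{-\lfloor n/b\rfloor}$ for all $n$.*
2. *$\pi=\inf_{k}\mathbb E M_\infty(S_k)/k$, and $P\big(M_\infty(S_m)\le(\pi-\eta)m\big)\le e^{-2\eta^2m}$.*
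3. *$\beta=\mu\{x:(x,y)\text{ is irrefutable for two labels }y\}$.*

*Proof.* Let $q_n(\sigma)$ be the probability that $V_n$ allows $\sigma$. It is nonincreasing in $n$, and splitting the sample gives $q_{n+n'}\le q_nq_{n'}$. So $q_n(\sigma)\to0$ unless $\sigma$ is irrefutable. Dominated convergence gives part 3. It also gives $\mathbb E u_m(V_n)\to0$, because a list has finitely many labelings.

Choose $b$ with $P(u_m(V_b)>\eta)\le1/2$. The set $V_n$ is contained in the version spaces of $\lfloor n/b\rfloor$ independent batches of size $b$. If $u_m(V_n)>\eta$, the same holds for every batch. This proves part 1.

By (iii),
$$0\le\mathbb E M(V_n,S_m)-\mathbb E M_\infty(S_m)\le m\,\mathbb E u_m(V_n)\to0,$$
which gives the formula for $\pi$. By (i), changing one point changes $M_\infty$ by at most one. McDiarmid's inequality gives the tail bound. □

Call a voter *indifferent* at $x$ if there are two labels $y$ for which it does not object to $(x,y)$. For a block $S$, put
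$$\gamma(S)=\frac1m\sum_{j=0}^{m-1}\mu\{x:\text{the prefix of }S\text{ of length }j\text{ is indifferent at }x\}.$$

**Lemma 3.2.** *For fixed nonempty $V$, rule (1) satisfies*
$$(1-2\epsilon)\,\mu\{x:x\text{ is refused}\}\le\frac1K\sum_{b=1}^K\gamma(S^b).\tag{2}$$
*Moreover, $\mathbb E\gamma(S_m)\le\mathbb E M(V,S_m)/m$.*

*Proof.* If $x$ is refused, at least a fraction $1-2\epsilon$ of the voters are indifferent at $x$. Integrating over $x$ gives (2).

Next, $m\,\mathbb E\gamma(S_m)$ is the expected number of indices $j$ for which the first $j$ points of $S_m$ are indifferent at its next object $X_{j+1}$. For such a $j$, the prefix does not object to some label $y\ne Y_{j+1}$. Take a labeling of the prefix that $V$ allows and that has the most wrong labels. Then $V[X_{j+1},y]$ allows it too, so $M$ increases when point $j+1$ is appended. Since $M$ never decreases along prefixes, there are at most $M(V,S_m)$ such indices. □

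### 3.2 Controlling the Training Conditional Error Probability

Long blocks bring the refusal bound close to $\pi$, but need more data to become settled. Algorithm 1 chooses the shortest length that is nearly as good as the whole calibration set.

**Algorithm 1** Conjugate Prediction with Objection Scores

**Input:** data $Z_1,\dots,Z_n$, slack $\rho\in(0,1)$, test object $X$

**Output:** a label or $\varnothing$

1. **Split.** Put $\ell=\lfloor n/2\rfloor$ and $\epsilon=\rho/9$. Let $V=V_\ell$ and $\Sigma_{cal}=(Z_{\ell+1},\dots,Z_{2\ell})$. Refuse if $\ell=0$ or $V$ is empty.
2. **Calibrate.** For each $m\le\ell$, cut $\Sigma_{cal}$ into $\lfloor\ell/m\rfloor$ blocks of length $m$, and let $\hat p_m$ be the average of $M(V,S^b)/m$ over these blocks. Let $\hat m$ be the least $m$ with $\hat p_m\le\hat p_\ell+3\epsilon$.
3. **Predict.** Apply rule (1) to $X$ with block length $\hat m$.

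**Theorem 3.3.** *For every $\mathcal H$, every $\rho\in(0,1)$ and every realizable $\mathcal D$, there are $C,c>0$ such that, with probability at least $1-Ce^{-cn}$, Algorithm 1 satisfies*
$$P\big(\hat Y\notin\{Y,\varnothing\}\mid Z_1^n\big)=0\qquad\text{and}\qquad P\big(\hat Y=\varnothing\mid Z_1^n\big)\le\pi(\mathcal D)+\rho.$$

*Proof.* Fix $m^*$ with $\mathbb E M_\infty(S_{m^*})/m^*\le\pi+\epsilon$. We may assume $\ell\ge m^*/\epsilon$, since $C$ absorbs smaller $n$. Put $p_m=\mathbb E[M(V,S_m)\mid V]/m$, and consider the following events.

- (a) $u_{m^*}(V)\le\epsilon/2$.
- (b) $\hat p_\ell\ge\pi-\epsilon$.
- (c) For every $m\le m^*$, we have $|\hat p_m-p_m|\le\epsilon/2$, the fraction of unsettled blocks is at most $u_m(V)+\epsilon/2$, and the average of $\gamma$ over the blocks is at most $p_m+\epsilon/2$.

Events (a) and (b) fail with exponentially small probability, by Lemma 3.1 and (iii). So does (c), by Lemma 3.2 and Hoeffding's inequality conditionally on $V$: it involves a fixed number of averages, each over at least $\lfloor\ell/m^*\rfloor$ independent blocks. Assume all three events hold.

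*Block length.* By (a) and (iii), $p_{m^*}\le\pi+3\epsilon/2$. Hence
$$\hat p_{m^*}\le\pi+2\epsilon\le\hat p_\ell+3\epsilon,$$
and so $\hat m\le m^*$.

*Refusals.* Subadditivity of $M$ gives $\hat p_\ell\le\hat p_{m^*}+m^*/\ell\le\pi+3\epsilon$. Thus $\hat p_{\hat m}\le\pi+6\epsilon$. By (c), the average of $\gamma$ at length $\hat m$ is at most $\pi+7\epsilon$. By (2), the refusal probability is at most $\pi+9\epsilon=\pi+\rho$.

*Errors.* The set $V[X,Y]$ is the version space of $\ell+1$ points that are independent of $\Sigma_{cal}$. Almost surely it therefore allows all of the finitely many irrefutable labelings of $\Sigma_{cal}$.

Consider a voter from a settled block. Every labeling of this voter that $V$ allows is irrefutable, so the voter does not object to $(X,Y)$. By (a) and (c), at most a fraction $\epsilon$ of the blocks are unsettled. Hence $\alpha^Y(X)\le\epsilon$ almost surely. If the prediction is decisive, $Y$ is the only label with score at most $\epsilon$, and so $\hat Y=Y$. □

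**Remark.** Suppose Algorithm 1 is retrained after each point of an infinite stream. By the Borel–Cantelli lemma, it almost surely makes finitely many errors in total.

### 3.3 Optimality of the Threshold

A predictor can be tailored to a single distribution, so lower bounds must concern neighborhoods. We use total variation distance. A predictor *meets budget $r$ near $\mathcal D$* if $\limsup_n\mathrm{ref}_n\le r$ under every realizable distribution in some ball around $\mathcal D$.

**Theorem 3.4.** *Let $\mathcal H$ be any class, let $\mathcal D$ be realizable, and let $0<r<1$.*

1. *If $r>\beta(\mathcal D)$, some predictor meets budget $r$ near $\mathcal D$ and has $\mathrm{err}_n=0$ under every realizable distribution.*
2. *If $\pi(\mathcal D)<r<\beta(\mathcal D)$, some predictor meets budget $r$ near $\mathcal D$ and has $\mathrm{err}_n=e^{-\Omega(n)}$ under every realizable distribution. For every predictor that meets the budget, there are realizable distributions arbitrarily near $\mathcal D$ under which $\mathrm{err}_n\ge e^{-O(n)}$ infinitely often.*
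3. *If $r<\pi(\mathcal D)$, then for every predictor that meets the budget, there are realizable distributions arbitrarily near $\mathcal D$ under which $\liminf_n\mathrm{err}_n>0$. If $\mathcal D$ is noise-free, then for every sequence $\psi(n)\to0$ there are also noise-free realizable distributions arbitrarily near $\mathcal D$ under which $\mathrm{err}_n\ge\psi(n)$ infinitely often.*

*Proof.* Both $\pi$ and $\beta$ are infima of functions that are continuous in total variation, so both are upper semicontinuous. The consistent selective strategy therefore gives part 1. Theorem 3.3 with $\rho=(r-\pi(\mathcal D))/2$ gives the upper bound in part 2. The lower bound in part 2 is Proposition 3.5 below.

For part 3, take a maximizing $g$ from Proposition 3.6 and put $\mathcal D'=(1-\delta)\mathcal D+\delta\mathcal D_g$ for small $\delta>0$. This distribution is realizable and has marginal $\mu$. Its noise level $\zeta(x)=1-\max_y\mathcal D'(y\mid x)$ is positive on $A_g$, which has measure $\pi>r$. Choose $c>0$ with $\mu\{\zeta\ge c\}\ge r+c$. Under $\mathcal D'$, every predictor satisfies $\mathrm{err}_n\ge c(r+c-\mathrm{ref}_n)$. Meeting the budget then forces $\liminf_n\mathrm{err}_n\ge c^2$.

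The noise-free claim follows from Proposition 3.7, applied to the same $g$ and a sufficiently small $\delta$. □

**Proposition 3.5.** *Suppose $\limsup_n\mathrm{ref}_n<\beta(\mathcal D)$ under $\mathcal D$. For each $\delta\in(0,1)$ there is a realizable distribution within $\delta$ of $\mathcal D$ under which $\limsup_n\mathrm{err}_n/(1-\delta)^n>0$.*

*Proof.* Let $e_n(x,y)$ be the probability that the predictor, trained on $\mathcal D$, outputs at $x$ a label other than $y$. By Lemma 3.1, each $x$ in a set of measure $\beta$ has two irrefutable labels $y_1(x),y_2(x)$. A decisive prediction differs from at least one of them. So the integral of $e_n(x,y_1(x))+e_n(x,y_2(x))$ over this set is at least $\beta-\mathrm{ref}_n$.

By the reverse Fatou lemma, some irrefutable $(x,y)$ has $\limsup_ne_n(x,y)>0$. Mix $\mathcal D$ with a point mass of weight $\delta$ at $(x,y)$. The mixture is realizable, and under it $\mathrm{err}_n\ge\delta(1-\delta)^ne_n(x,y)$. □

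The next proposition identifies $\pi$ as the largest probability of a region where label noise can go unnoticed by $\mathcal H$. It is a version-space analogue of Theorem 2.2(1) and of the nonfalsifiability theorem in (Vapnik, 1998, Chapter 3). For measurable $g:\mathcal X\to\mathcal Y$, let $\mathcal D_g$ be the law of $(X,g(X))$, and put
$$A_g=\{x:\mathcal D(Y\ne g(x)\mid X=x)>0\}.$$

**Proposition 3.6.** *For realizable $\mathcal D$,*
$$\pi(\mathcal D)=\max\{\mu(A_g):\ (\mathcal D+\mathcal D_g)/2\text{ is realizable}\}.$$

*Proof.* Suppose the mixture is realizable. At each $x\in A_g$ it gives positive probability to at least two labels. Give each point of $S_m$ with object in $A_g$ the first such label that is wrong. The law of a relabeled point is absolutely continuous with respect to the mixture. By Fubini's theorem, this labeling is almost surely irrefutable. Hence $\mathbb E M_\infty(S_m)\ge m\mu(A_g)$, and $\pi\ge\mu(A_g)$.

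For the converse we take a limit of worst labelings. Let $\Omega=(\mathcal X\times\mathcal Y)\times\mathcal Y$, whose last coordinate is a proposed label. Let $\lambda$ be the product of $\mathcal D$ and counting measure. Let $\lambda_m$ be the same product with the empirical measure of $Z_1^m$ in place of $\mathcal D$. Let $B_k\subseteq\Omega^k$ consist of the tuples whose objects, with their proposed labels, do not form an irrefutable list.

Fix a countable algebra $\mathcal A$ that generates the Borel sets of $\mathcal X\times\mathcal Y$ and contains each $\mathcal X\times\{y\}$. For all $k,j\ge1$, choose a finite union $C_{kj}$ of products of sets $E\times\{y'\}$, with $E\in\mathcal A$, such that $\lambda^k(B_k\triangle C_{kj})\le1/j$. Fix a sample path on which:

- $\liminf_mM_\infty(Z_1^m)/m\ge\pi$;
- the empirical frequency of every $E\in\mathcal A$ converges to $\mathcal D(E)$;
- $\lambda_m^k(B_k\triangle C_{kj})\to\lambda^k(B_k\triangle C_{kj})$ for all $k,j$.

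Almost every path qualifies, by Lemma 3.1 with the Borel–Cantelli lemma, and by the strong law for bounded U-statistics.

For each $m$, choose an irrefutable labeling of $Z_1^m$ that consists of $M_\infty(Z_1^m)$ wrong labels. Let $\nu_m$ put mass $1/m$ on each corresponding element of $\Omega$. Then $\nu_m\le\lambda_m$ and $\nu_m^k(B_k)=0$.

Pass to a subsequence along which $\nu_m(E\times\{y'\})$ converges for all $E\in\mathcal A$ and $y'$. The limit is finitely additive and dominated by $\lambda$, so it extends to a measure $\nu\le\lambda$. This measure has total mass at least $\pi$, and its marginal on $\mathcal X\times\mathcal Y$ is at most $\mathcal D$. It gives no mass to correct proposals. Moreover,
$$\nu^k(B_k)\le\lim_m\nu_m^k(C_{kj})+\frac1j\le\lim_m\lambda_m^k(B_k\triangle C_{kj})+\frac1j\le\frac2j.$$
Hence $\nu^k(B_k)=0$ for all $k$.

Let $Q$ be the image of $\nu$ under $((x,y),y')\mapsto(x,y')$. Then $Q^k$-almost every list is irrefutable. Consequently, every distribution that is absolutely continuous with respect to $\mathcal D+Q$ is realizable.

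Let $w=d\nu/d\lambda$. Let $A$ be the set of $x$ for which $\mathcal D(y\mid x)\,w((x,y),y')>0$ for some $y\ne y'$. On $A$, let $g(x)$ be the first such $y'$. Elsewhere, let $g(x)$ be the first label with $\mathcal D(g(x)\mid x)>0$. Then $\mathcal D_g\ll\mathcal D+Q$, so the mixture is realizable. Finally, $A\subseteq A_g$ and $\mu(A)\ge\nu(\Omega)\ge\pi$. □

We now replace the noise by countably many fixed exceptions.

**Proposition 3.7.** *Let $\mathcal D$ be noise-free with labels $f$, and let $(\mathcal D+\mathcal D_g)/2$ be realizable. Put $p=\mu\{f\ne g\}$. Let $0<\delta\le1/2$, $r<(1-\delta)p$ and $\psi(n)\to0$. For every predictor there is a noise-free realizable distribution within $\delta$ of $\mathcal D$ under which either $\limsup_n\mathrm{ref}_n>r$, or $\mathrm{err}_n\ge\psi(n)$ infinitely often.*

*Proof.* Choose $n_1<n_2<\cdots$ with $\psi(n_i)\le4^{-i}$. Draw $W_1,W_2,\dots$ independently from $\mu$, and divide them into consecutive groups, the $i$th of size $in_i$. Let $\mathcal D_W$ give weight $1-\delta$ to $\mathcal D$, and spread weight $\delta2^{-i}$ evenly over the points $(W_j,g(W_j))$ of group $i$.

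Almost surely every finite list of these points is irrefutable, so $\mathcal D_W$ is realizable. The set $\{f\ne g\}$ contains no atom of $\mu$, since no hypothesis gives an object two labels. So $\mathcal D_W$ is also noise-free.

Train the predictor on $n_i$ points from $\mathcal D_W$. Given $W$, define:

- $s_i$, the probability that it refuses a fresh $X\sim\mu$;
- $b_i$, the probability that it outputs a label other than $f(X)$ at a fresh $X\sim\mu$;
- $c_i$, the probability that it outputs a label other than $g(W_j)$ at a uniformly chosen $W_j$ of group $i$.

A given index $j$ of group $i$ is drawn in training with probability at most $1/i$. If it is not drawn, $W_j$ is distributed as a fresh $X$. On $\{f\ne g\}$, every output is a refusal, differs from $f$, or differs from $g$. Therefore
$$\mathbb E(s_i+b_i+c_i)\ge p-1/i.$$
By the reverse Fatou lemma, $\limsup_i(s_i+b_i+c_i)\ge p$ with positive probability over $W$. Fix such a $W$ for which $\mathcal D_W$ is realizable. Under $\mathcal D_W$,
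$$\mathrm{ref}_{n_i}\ge(1-\delta)s_i,\qquad \mathrm{err}_{n_i}\ge\delta2^{-i}(b_i+c_i).$$
If $\limsup_n\mathrm{ref}_n\le r$, then $\limsup_is_i<p$. Hence $\limsup_i(b_i+c_i)>0$, and $\mathrm{err}_{n_i}\ge4^{-i}$ infinitely often. □

Requiring the budget under all realizable distributions gives the counterpart of Theorem 2.1.

**Corollary 3.8.** *Let $\mathcal H$ be binary and $0<r<1$. Among predictors with $\limsup_n\mathrm{ref}_n\le r$ under every realizable distribution, the optimal error is:*

1. *zero, if $\beta$ vanishes on all realizable distributions;*
2. *exponential, if $\beta$ does not vanish identically and $\mathcal H$ is universally Glivenko–Cantelli;*
3. *arbitrarily slow, if $\mathcal H$ is not universally Glivenko–Cantelli.*

*For separable $\mathcal H$, the same holds over the smaller family of distributions in Theorem 2.1.*

*Proof.* The consistent selective strategy gives case 1.

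In case 2, apply uniform convergence to the two laws of $X$ given $Y$. Empirical errors then converge uniformly to true errors, so $\pi$ vanishes identically and Theorem 3.3 applies. If $\beta(\mathcal D)>0$, condition $\mathcal D$ on the set in Lemma 3.1(3). Irrefutable lists remain irrefutable, so the new distribution has $\beta=1$, and Proposition 3.5 applies.

In case 3, apply Proposition 3.7 to the law from Theorem 2.2(1), with $f\equiv0$ and $g\equiv1$. This distribution has $\pi=\beta=1$, so the three cases are disjoint.

Under uniform convergence the two notions of realizability coincide, so for the last claim only case 3 needs attention. Take $h_k$ from Theorem 2.2(2). By measurable selection, there is a law $\mu$ under which the $h_k(X)$ are independent with means $1/\ln(k+2)$. By the second Borel–Cantelli lemma, every labeling of a finite sample is almost surely produced by infinitely many $h_k$. Apply Proposition 3.7 with $f\equiv0$ and $g\equiv1$. Almost surely, for every $J$, infinitely many $h_k$ equal $1$ on $W_1,\dots,W_J$. Their means tend to zero, so $\mathcal D_W$ has hypotheses of arbitrarily small error. □

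### 3.4 Controlling the Error with Noisy Labels

With noise, the natural goal is to make no errors beyond those of the best classifier. Let $R(h)=P(h(X)\ne Y)$ and $R^*=\inf_{h\in\mathcal H}R(h)$. We call $f$ the *unique best classifier* if $R(h_k)\to R^*$ implies $\mu\{h_k\ne f\}\to0$ for every sequence in $\mathcal H$. For example, this holds if the Bayes classifier lies in $\mathcal H$ and $P(Y=1\mid X)\ne1/2$ almost surely.

**Theorem 3.9.** *Let $\mathcal H$ be binary with VC dimension $1\le d<\infty$. Let $\rho\in(0,1)$ and $1\le a_n=o(n)$. There is a predictor with the following properties.*

1. *$\mathrm{ref}_n\le\rho$ for every distribution and every $n\ge2\lceil2d/\rho\rceil$.*
2. *If $\mathcal D$ has a unique best classifier $f$, then for all large $n$, with probability at least $1-2e^{-a_n}$, almost every decisive prediction equals $f(X)$.*

*Proof.* Split the data as in Algorithm 1, and let $\hat R$ be the empirical error on the first half. By the VC inequality, $\sup_h|\hat R(h)-R(h)|\le t_n$ with probability at least $1-e^{-a_n}$, where $t_n=C_0\sqrt{(d+a_n)/n}$ and $C_0$ is an absolute constant. Use rule (1) with
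$$V=\{h:\hat R(h)\le\min\hat R+3t_n\},\qquad m=\lceil2d/\rho\rceil,\qquad\epsilon=1/4.$$

If a prefix is indifferent at the next object, the size of the largest sublist shattered by $V$ grows by one. This happens at most $d$ times in a block. Hence $\mathbb E\gamma\le d/m$, and (2) gives part 1.

Put $\mathcal H_t=\{h:R(h)\le R^*+t\}$. On the event above, $\mathcal H_{t_n}\subseteq V\subseteq\mathcal H_{5t_n}$. In this proof, call a labeling irrefutable if $\mathcal H_t$ allows it for every $t>0$. A block has finitely many labelings, so the probability that it is unsettled for $\mathcal H_{5t_n}$ tends to zero. For large $n$, Hoeffding's inequality shows that at most a quarter of the $K$ blocks are unsettled, except with probability $e^{-K/32}\le e^{-a_n}$.

Let $\sigma$ be irrefutable, and choose $h_k\in\mathcal H_{1/k}$ that agree with it. A subsequence converges to $f$ almost everywhere. So for almost every $x$, the set $\mathcal H_{t_n}[x,f(x)]$ allows $\sigma$, and hence so does $V[x,f(x)]$. Voters from settled blocks therefore do not object to $(x,f(x))$. Thus $\alpha^{f(x)}(x)\le1/4$, and a decisive prediction at $x$ equals $f(x)$. □

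### 3.5 Controlling the Errors Uniformly over Distributions

The constants in Theorem 3.3 depend on $\mathcal D$. We now ask how many errors can be guaranteed for all distributions at once. The points arrive in an i.i.d. stream, and each label is revealed after the prediction or refusal. For adversarial streams, this trade-off was studied by Sayedi et al. (2010) and Zhang and Chaudhuri (2016).

Let $\mathcal H$ be binary. A *$(k,N)$-grid* for $V\subseteq\mathcal H$ is an array of labeled objects $(x_{ij},b_{ij})$ with $k$ rows and $N$ columns that has the following property. For each $a\in\{1,\dots,N\}^k$, some $h_a\in V$ disagrees with the array exactly at the entries $(i,a_i)$. A grid with no rows exists when $V$ is nonempty.

Let $\kappa(\mathcal H)$ be the supremum of the $k$ for which $\mathcal H$ has $(k,N)$-grids for all $N$. One-row grids are essentially the stars of Hanneke and Yang (2015). General grids are finite forms of the ict-patterns of Shelah (2014). A $(k,2)$-grid shatters its first column, and $kN$ shattered points form a $(k,N)$-grid. So $\kappa$ is at most the VC dimension, and is finite exactly when the VC dimension is.

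Call a predictor *uniformly $\rho$-refusing* if there is an $n_0$ such that, under every realizable distribution, it refuses with probability at most $\rho$ in each round after $n_0$.

**Theorem 3.10.** *If $\kappa=\kappa(\mathcal H)$ is finite, then for every $\rho>0$ some uniformly $\rho$-refusing predictor makes at most $\kappa$ errors on every stream whose finite prefixes $\mathcal H$ can fit.*

*Conversely, let $k\le\kappa(\mathcal H)$ be a positive integer and $\eta>0$. For sufficiently small $\rho$, every uniformly $\rho$-refusing predictor makes at least $k-\eta$ errors in expectation under some realizable distribution.*

*Proof of the upper bound.* Fix $N\ge2$ such that $\mathcal H$ has no $(\kappa+1,N)$-grid, and put $J=\lceil3(\kappa+1)/\rho\rceil$. Refuse on initial batches $G_1,\dots,G_\kappa$ and discard their labels. Their sizes are defined recursively by
$$A_j=\prod_{i\le j}(2|G_i|)^N,\qquad L_j=JNA_j,\qquad|G_{j+1}|=JL_j,$$
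with $A_0=1$.

The *rank* of $V$ is the largest $j\le\kappa$ such that $V$ has a $(j,N)$-grid whose $i$th row uses objects of $G_i$, for each $i$. The empty set has rank $-1$. There are at most $A_j$ candidate arrays with $j$ rows.

Let $U_t$ be the version space of the labels retained up to round $t$. Refuse if $U_{t-1}[X_t,0]$ and $U_{t-1}[X_t,1]$ both have the rank of $U_{t-1}$. Otherwise predict a label of largest rank, in the manner of Littlestone (1988). Each error lowers the rank, so there are at most $\kappa$ errors.

Fix $j\in\{0,\dots,\kappa\}$. It suffices to show that, for large $t$, a refusal at rank $j$ in round $t$ has probability at most $3/J$. Put $L=L_j$ and $U=U_{t-L}$, and call the rounds $t-L+1,\dots,t$ the *window*.

The rank of $U$ is witnessed by at most $N^\kappa$ hypotheses. It therefore drops during the window with probability at most $N^\kappa L\,\mathbb E\sup_{h\in U}R(h)$. By the VC inequality, this is at most $1/J$ for all large $t$, uniformly in $\mathcal D$. It remains to consider the event that $U$ has rank $j$.

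Call a round of the window *pivotal* if the hypotheses of $U$ that err in that round, and in no other round of the window, form a set of rank at least $j$. A refusal at rank $j$ makes round $t$ pivotal. The window is exchangeable and independent of the past. So the probability that $t$ is pivotal while fewer than $NA_j$ rounds are pivotal is at most $NA_j/L=1/J$.

If at least $NA_j$ rounds are pivotal, then $N$ of them are witnessed by the same array. Appending these $N$ data points as a last row gives a $(j+1,N)$-grid for $U$. For $j=\kappa$ this is impossible.

For $j<\kappa$, split $G_{j+1}$ into $J$ lists of length $L$. Say that a list *extends* $U$ if it supplies the last row of a $(j+1,N)$-grid for $U$ whose other rows come from $G_1,\dots,G_j$. In the present case the window extends $U$. None of the $J$ lists does, since $U$ has rank $j$. Given $U$ and $G_1,\dots,G_j$, these $J+1$ lists are i.i.d. The probability of this case is thus at most $\max_qq(1-q)^J\le1/J$.

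*Proof of the lower bound.* Fix an integer $s\ge\max(2,7k/\eta)$ and let $\rho\le s^{-k-3}$. We may assume that the expected number of errors is at most $k$ under every realizable distribution.

Take a $(k,N)$-grid with $N$ large. Its objects are distinct once $N\ge3$. Give each object in row $i$ a mass proportional to $s^{-i}$, and label by $h_a$ with $a$ uniformly random. Put $T=s^{k+1}N$, and let $\tau_i$ be the first round in which $x_{i,a_i}$ appears. Every mass is at least $s^{-k}/N$, so
$$P\big(\tau_i>T\text{, or }\tau_{i'}<\tau_i\text{ for some }i'>i\big)\le e^{-s}+\frac1{s-1}\le\frac3s.\tag{3}$$

Fix the sequence of objects, the predictor's randomness and $a_1,\dots,a_{i-1}$. Consider a reference run whose labels follow the array except at the entries $(1,a_1),\dots,(i-1,a_{i-1})$. Mark the first $\lceil N/s\rceil$ objects of row $i$ at whose first appearance this run does not output the array's label. If there are fewer such objects, mark all of them. The marks do not depend on $a_i$, so $x_{i,a_i}$ is marked with probability at most $2/s$.

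Outside the event in (3), the true run agrees with the reference run up to and including the prediction at $\tau_i$. Suppose this prediction is not an error and $x_{i,a_i}$ is unmarked. Then at least $N/s$ earlier rounds were refusals or errors. By Markov's inequality, this has probability at most $s(n_0+\rho T+k)/N$, which is at most $2/s$ for large $N$.

Thus each of the $k$ distinct rounds $\tau_i$ is an error with probability at least $1-7/s$. Averaging over $a$ gives a target with at least $k-\eta$ expected errors. □

## 4 EXAMPLES

Table 1 gives the thresholds for five noise-free problems. On $[0,1]$ the objects are uniform. In the plane the target is the closed unit disc, and an object is uniform on the unit circle with probability $q\in(0,1)$ and standard Gaussian otherwise.

**Table 1: Refusal Thresholds**

| Class and target | $\pi$ | $\beta$ |
|---|---|---|
| Thresholds on $[0,1]$ | $0$ | $0$ |
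| Unions of at most $k$ intervals, target using fewer than $k$ | $0$ | $1$ |
| Convex sets in the plane | $q$ | $q$ |
| Convex sets with the label of at most one point reversed | $q$ | $1$ |
| All finite unions of intervals | $1$ | $1$ |

In row 1, the interval on which two labels are allowed shrinks to a point. In rows 2 and 4, reversing the target's label at one point gives a hypothesis of zero error, so $\beta=1$. Row 2 has finite VC dimension, so $\pi=0$. In row 5, every sample is almost surely shattered.

In row 3, the convex hull of the positive training points fits the data and misses all fresh points of the circle. So $\pi\ge q$, and the same holds in row 4. A point inside the circle eventually lies in this hull. For a point outside, the hull of that point and the positive training points eventually contains a negative training point. So $\beta\le q$ in row 3.

In row 4, a fitting hypothesis differs in at most one point from a convex set that fits the first or the second half of the training data. By the argument for row 3, its errors off the circle make up a vanishing fraction of a test sample. So $\pi\le q$.

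In rows 2 and 4 the consistent selective strategy refuses everything. Algorithm 1 has exponentially small error with limiting refusal rate at most $\rho$ in row 2, and at most $q+\rho$ in row 4.

## 5 DISCUSSIONS

Theorem 3.4 says that, in the limit, the errors of the worst fitting hypothesis can be exchanged for refusals one for one, and that no better exchange is possible. By Proposition 3.6, the only unavoidable refusals are those that guard against label noise the class could not detect.

The results have three limitations. First, the constants in Theorem 3.3 depend on the distribution. This is necessary when $1\le\kappa<\infty$, since uniform constants would make the expected number of errors after a fixed round arbitrarily small, contradicting Theorem 3.10. Second, Theorem 3.4 does not cover the critical budgets $r=\pi$ and $r=\beta$. In particular, we do not know which classes allow exponential error with a refusal rate tending to zero. Third, Algorithm 1 needs only a test of whether $\mathcal H$ fits a given list, but it may call this test exponentially often. We leave efficient versions open.
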